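# When Upgrades Interact Across Nights: Tight Worst-Case Regret for Online Upgrading on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online upgrading on a network of resources. Requests arrive i.i.d. at known rates. The supplier decides whether to admit each one and what fee to ask for moving it to a better bundle. We assume smooth upgrade demand that vanishes at a finite fee. Regret is measured against the hybrid benchmark of Jaillet, Podimata, Vakhutinsky and Zhou, which we show to be within $O(\log T)$ of the revenue attainable with a perfect forecast of the request counts.

The worst-case regret is determined by the dimension $d$ of the space spanned by the changes in resource use that upgrades cause. For every fixed $d\ge2$ it is
$$\Theta(T^{\alpha_d}),\qquad \alpha_d=\frac{2^{d-1}-1}{2^d-1}=\frac13,\ \frac37,\ \frac7{15},\ \dots$$
The upper bound holds on every such network, uniformly in the capacities and without non-degeneracy assumptions. The policy solves $O(\log T)$ concave programs. The lower bound holds in a hotel with two room classes, $d$ nights, stays of at most two nights and linear upgrade demand. For $d=1$ the regret is $O(\log^2T)$.

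## 1 Introduction

A paid upgrade combines the two basic controls of revenue management. The supplier first decides whether to admit a request. It then sets a fee, and the requester's response determines which resources are used. Jaillet et al. (2024) formalized this problem for a ladder of $n$ resource types in which each request uses one unit. They introduced a *hybrid* benchmark, which knows the request counts in hindsight and replaces the responses to fees by their means. They report regret $O(\log T)$ for two types and $O(n\log T)$ for $n$ types.

Their hotel study treats every booking as a single night. Longer stays link the inventories of different nights and turn the ladder into a network. On networks, each control is well understood separately. Admission control has constant regret (Bumpensanti and Wang 2020, Vera and Banerjee 2021). Pricing with regular independent demands has regret $O(\log^2T)$ (Jiang et al. 2025). Neither result needs non-degeneracy, so one might expect their combination to have polylogarithmic regret too.

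We show that it does not, and we determine the worst-case rate.

### 1.1 Our Contributions and Techniques

**Model.** Each request type has finitely many offers. An offer has a base bundle $a$, an upgraded bundle $b$, and a fee that controls the probability of $b$. The *upgrade rank* is the dimension of the span of the vectors $b-a$. In a hotel with two room classes and $d$ nights it is at most $d$, however many fares and stay lengths are sold.

**Tight regret.** Our main result is the following.

**Theorem 1 (Informal).** *Suppose that upgrade demand is smooth and vanishes at a finite fee. On every instance of upgrade rank at most $d$, Algorithm NetUp has regret $O(T^{\alpha_d})$ against the hybrid benchmark if $d\ge2$, and $O(\log^2T)$ if $d=1$, uniformly in the capacities. For every $d\ge2$, there is a two-class, $d$-night hotel in which every online policy has regret $\Omega(T^{\alpha_d})$.*

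Thus every instance admits regret polynomially smaller than $\sqrt T$, but no exponent below $1/2$ serves all instances. For a week of nights the exponent is $63/127$.

**Why the exponents arise.** Suppose a few more premium rooms are free than expected. The best way to sell them may be to admit many marginal guests and ask a high fee that few of them pay. Those who decline take standard rooms. A small surprise in one resource then causes a much larger change in another. Two-night stays carry this change to the next night, where it is amplified again. After $d$ nights, a fluctuation of order $\sqrt T$ moves the hindsight-optimal fee by $T^{-2^d/(4(2^d-1))}$, far more than the usual $T^{-1/2}$.

**Techniques for the upper bound.** Dual prices can jump under small changes in the data, so we do not try to keep them close. We prove an exchange lemma instead. Given two dual solutions, it transfers the loss of a chosen action from one to the other by a short move that keeps both feasible. The length of the move is bounded using $d$ successive square roots. This matches the amplification in the lower bound, with no logarithmic gap.

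**Scope.** Constants depend on the instance, but not on $T$ or the capacities. The upper bound also holds against the optimal online policy. The lower bound concerns the value of knowing demand, and it uses specially chosen fares and capacities. A particular network, such as the one-night ladder, may have smaller regret than the worst case for its rank.

### 1.2 Related Work

**Quantity- and price-based revenue management.** Fluid approximations for network pricing go back to Gallego and van Ryzin (1997). Under non-degeneracy, re-solving has logarithmic regret against the fluid bound (Jasin 2014) and constant regret against the optimal policy (Wang and Wang 2022). Jiang et al. (2025) remove non-degeneracy using a semi-fluid relaxation, a close relative of the hybrid benchmark. Zhang (2026b) shows that their $\log^2T$ rate for accept/reject problems is tight. Li et al. (2026) obtain constant regret against the optimal policy for logit assortments with fixed prices.

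Our algorithm combines known ideas. It re-solves infrequently (Bumpensanti and Wang 2020), plays the action with the largest planned count (Vera and Banerjee 2021), and rounds probabilities near a boundary (Besbes et al. 2024, Jiang et al. 2025). The rounding threshold and the analysis are what is new.

**Polynomial regret.** The closest lower bounds are those of Besbes et al. (2024) and Zhang (2026a). They obtain exponents between $0$ and $1/2$, matched up to logarithms, when little reward mass lies near an acceptance cutoff. Our $\alpha_d$ equals the exponent of Besbes et al. for a density that vanishes to order $2^d-2$. In our instances, however, upgrade valuations are uniform and bundles are $0$–$1$ vectors. The exponent comes from the interaction of admission and pricing across the network.

**Upgrading models.** Shumsky and Zhang (2009) and Yu et al. (2015) study free upgrades. Gallego and Stefanescu (2009) also consider paid ones. We take the model and benchmark from Jaillet et al. (2024), but use none of their regret bounds.

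**Error bounds.** Exponents of the form $2^{-k}$, and examples built by repeated squaring, are classical for convex quadratic and semidefinite systems (Wang and Pang 1994, Sturm 2000). We need a version for piecewise strongly convex constraints that is uniform in the right-hand side, and we prove it in the appendix. The exchange lemma is modeled on the proximity argument of Cook et al. (1986).

## 2 Model

There are $m$ resources with capacities $c\in\mathbb R_+^m$, and $T\ge2$ periods. In each period one request arrives. It has type $j\in[n]$ with known probability $\lambda_j>0$, independently of the past.

Type $j$ has a finite set $O_j$ of *offers*. Offer $o$ has a fare $r_o\ge0$, a base bundle $a_o\in\mathbb Z_+^m$ and an upgraded bundle $b_o\in\mathbb Z_+^m$. On seeing the type, the supplier chooses an *action* $(o,v)$ with $o\in O_j$ and $v\in[0,1]$, and posts the fee $p_o(v)$. With probability $v$, independently of everything else, the requester pays $r_o+p_o(v)$ and uses $b_o$. Otherwise the requester pays $r_o$ and uses $a_o$. An action is feasible if every bundle that has positive probability fits in the remaining capacity.

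A *plain* offer has $b_o=a_o$ and no fee, and we always take $v=0$ for it. Each $O_j$ contains rejection, the plain offer with zero fare and empty bundle. A period without a request is a type whose only offer is rejection.

### 2.1 Model Assumptions and Notations

For an offer that is not plain, $p_o$ is a known, continuous, decreasing function on $[0,1]$ with $p_o(1)=0$. So a free upgrade is always taken, and nobody pays the finite fee $p_o(0)$. Let $R_o$ be the least concave majorant of $vp_o(v)$, with $R_o=0$ for plain offers. By randomizing between two fees, the supplier can obtain upgrade probability $v$ with mean fee revenue $R_o(v)$. The policies we construct do so when necessary.

**Assumption 1.** *Each $R_o$ has an $L$-Lipschitz derivative on $[0,1]$, for some $L>0$.*

This holds whenever $p_o$ is twice continuously differentiable, because at each point the majorant either touches $vp_o(v)$ or is locally affine. Our assumptions exclude fee caps that a positive fraction of requesters would still pay, such as a capped exponential demand curve.

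Write $e_o=b_o-a_o$. The upgrade rank is $\dim\operatorname{span}\{e_o\}$. Fix an upper bound $d\ge1$ on it, and put
$$q=2^d,\qquad \alpha_d=\frac{q-2}{2(q-1)},\qquad J=\max_j|O_j|,\qquad \underline v=\min\{v,1-v\}.$$
An *instance* consists of all the data except $T$ and $c$. The letter $C$ denotes constants that depend only on the instance and $d$, and it may change from line to line. Norms are Euclidean.

## 3 Algorithm for General Networks

Section 3.1 defines the benchmark and its dual. Section 3.2 presents and analyzes the algorithm.

### 3.1 Benchmark Revenue Upper Bound

For request counts $\Lambda\in\mathbb R^n_+$, the hybrid program is
$$
H(c,\Lambda)=\max\Big\{\sum_oY_o\big(r_o+R_o(v_o)\big):\ \sum_{o\in O_j}Y_o=\Lambda_j\ \ \forall j,\quad \sum_oY_o(a_o+v_oe_o)\le c\Big\},\tag{HP}
$$
where $Y_o\ge0$ and $v_o\in[0,1]$. We call a feasible $(Y,v)$ a *plan*. In the variables $(Y_o,Y_ov_o)$, this is a concave program with linear constraints.

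Let $\Lambda$ be the realized counts and $W^\pi$ the revenue of a policy $\pi$. Its regret is
$$\operatorname{Reg}^\pi(T,c)=\mathbb E[H(c,\Lambda)-W^\pi].$$

To describe the dual, let $\bar r=\max_{o,v}(r_o+R_o(v))$ and $B=\bar r+\max_{o,v}|R_o'(v)|$. Define
$$g_o(\Delta)=\max_{v\in[0,1]}\{R_o(v)-v\Delta\},\qquad \phi_o(\mu)=r_o-a_o\cdot\mu+g_o(e_o\cdot\mu),$$
$$\mathcal K=\big\{z=(\mu,\tau)\in[0,B]^m\times[0,\bar r]^n:\ \tau_j\ge\phi_o(\mu)\text{ for all }j\text{ and }o\in O_j\big\}.$$
The *loss* of the action $(o,v)$, with $o\in O_j$, is
$$\ell_{o,v}(z)=\tau_j+(a_o+ve_o)\cdot\mu-r_o-R_o(v).$$
It is affine in $z$, and it is nonnegative and bounded on the compact convex set $\mathcal K$. Every plan and every $z\in\mathcal K$ satisfy
$$(c,\Lambda)\cdot z-\sum_oY_o\big(r_o+R_o(v_o)\big)=\sum_oY_o\ell_{o,v_o}(z)+\mu\cdot\Big(c-\sum_oY_o(a_o+v_oe_o)\Big).\tag{1}$$

**Proposition 1.**

*(a) $H(c,\Lambda)=\min_{z\in\mathcal K}(c,\Lambda)\cdot z$.*

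*(b) Let $z(\Lambda)$ be any choice of minimizer. Every policy, with actions $(o_t,v_t)$, satisfies*
$$\operatorname{Reg}^\pi(T,c)\ge\sum_{t=1}^T\mathbb E\,\ell_{o_t,v_t}(z(\Lambda))\ge0.$$
*This holds even if the policy is told $\Lambda$ in advance.*

*(c) A supplier who is told $\Lambda$ in advance, and nothing about the responses to fees, can earn at least $H(c,\Lambda)-C\log T$ in expectation.*

The proof is in Appendix A. By (b), an upper bound on regret also holds against the optimal online policy. By (b) and (c), the smallest achievable regret is the value of a perfect demand forecast, up to $O(\log T)$.

We use the formula in (a) to extend $H$ to all $c\in\mathbb R^m$. The extension is Lipschitz.

### 3.2 Algorithm Description and Regret Analysis

With $s$ periods left, define the rounding threshold
$$D_s=\begin{cases}\min\{1/4,\ s^{-q/(4(q-1))}\},&d\ge2,\\ \min\{1/4,\ C_0\sqrt{(\log s)/s}\},&d=1,\end{cases}$$
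where $C_0\ge1$ is a sufficiently large constant depending on the instance.

> **Algorithm NetUp.** While the number $s$ of remaining periods is at least $4J$, run the following epoch.
>
> 1. Compute an optimal plan $(Y,v)$ for $H(c,s\lambda)$, where $c$ is the remaining capacity.
> 2. For each type $j$, choose $o_j\in O_j$ with the largest $Y_o$.
> 3. Set $\hat v_j=0$ if $v_{o_j}\le D_s$, set $\hat v_j=1$ if $v_{o_j}\ge1-D_s$, and otherwise set $\hat v_j=v_{o_j}$.
> 4. For the next $h=\lfloor s/(4J)\rfloor$ periods, answer type $j$ with $(o_j,\hat v_j)$ if this action is feasible. Otherwise reject.
>
> Reject all requests after the last epoch.

Since $h\ge s/(8J)$, there are $O(\log T)$ epochs.

**Theorem 2.** *Let an instance satisfy Assumption 1 and have upgrade rank at most $d$. For all $T$ and $c$, NetUp has regret at most $CT^{\alpha_d}$ if $d\ge2$, and at most $C\log^2T$ if $d=1$.*

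We first establish two properties of $\mathcal K$, and then apply them to one epoch.

#### 3.2.1 Exchanging loss between dual solutions

**Lemma 1.** *Fix $o$ and $z\in\mathcal K$. Write $\ell(v)=\ell_{o,v}(z)$ and $X=|e_o\cdot\mu-R_o'(v)|$.*

*(a) If $\hat v\in\{0,1\}$ is an endpoint nearest to $v$, then $\ell(\hat v)\le2\ell(v)+L\underline v^2$.*

*(b) If $0<v<1$, then $X\le C\sqrt{\ell(v)}+\ell(v)/\underline v$ and $\underline vX^2\le C\ell(v)$.*

*Proof.* The function $\ell$ is nonnegative, its derivative is $L$-Lipschitz, and $|\ell'(v)|=X$. For $v\le1/2$ we have $\ell(0)-2\ell(v)+\ell(2v)\le Lv^2$, which gives (a). The other endpoint is symmetric.

For $0<\eta\le\underline v$, a step of length $\eta$ in the direction of descent gives $0\le\ell(v)-\eta X+L\eta^2/2$. Take $\eta=\min\{\sqrt{\ell(v)},\underline v\}$, or let $\eta\downarrow0$ if $\ell(v)=0$. This proves the first bound in (b). Multiply it by $\underline vX$ and use $X\le C$. We get $\underline vX^2\le\frac12\underline vX^2+C\ell(v)$, which is the second bound. ∎

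To state the error bound, define a *system* to be a finite list of constraints on $w\in\mathbb R^{m+n}$ of two kinds.

- *Linear constraints* are equations or inequalities with integer coefficient vectors. Together they must define a bounded set.
- *Curved constraints* have the form $\nu\cdot w+g_o(\sigma+e\cdot w)\le\beta$. Here $\nu$ is an integer vector, and $e=\pm(e_o,0)\ne0$ is the *direction* of the constraint.

The offsets $\sigma$ and all right-hand sides are arbitrary real numbers. The system has *size* at most $N$ if it has at most $N$ constraints and its integer coefficients are at most $N$ in absolute value. Its *rank* is the dimension of the span of its directions, modulo the span of the coefficient vectors of its equations.

**Lemma 2.** *Consider a feasible system of size at most $N$ and rank at most $k$. If $w^0$ violates each constraint by at most $\varepsilon\le N$, then a feasible point lies within distance $C_N\varepsilon^{2^{-k}}$ of $w^0$. The constant depends only on $N$, $k$ and the instance.*

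The proof is in Appendix B. Because the constant does not depend on offsets or right-hand sides, the next lemma holds uniformly over all pairs of points of $\mathcal K$.

**Lemma 3 (Exchange).** *Let $z,z'\in\mathcal K$, let $o\in O_j$, and write $\ell=\ell_{o,v}$. In each case below there is a vector $w$ with*
$$z+w\in\mathcal K,\qquad z'-w\in\mathcal K,\qquad \ell(z+w)\ge\ell(z'),$$
*whose length satisfies the stated bound.*

*(a) If $v\in\{0,1\}$, then $|w|\le C\ell(z')^{1/q}$.*

*(b) If $0<v<1$, $e_o\neq0$ and $\ell(z)=0$, then $|w|\le C\big(\sqrt{\ell(z')}+\ell(z')/\underline v\big)^{2/q}$.*

*Proof.* The conditions $z+w\in\mathcal K$ and $z'-w\in\mathcal K$ form a system of bounded size and rank at most $d$. Both $w=0$ and $w=z'-z$ satisfy it. All violations below are bounded by a constant, since $\mathcal K$ is compact.

(a) Add the constraint $\ell(z+w)\ge\ell(z')$. It has integer coefficients because $v\in\{0,1\}$. The point $z'-z$ satisfies it, and $0$ violates it by at most $\ell(z')$. Apply Lemma 2 with $k=d$.

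(b) Consider the functionals $(\mu,\tau)\mapsto e_o\cdot\mu$ and $(\mu,\tau)\mapsto\tau_j+a_o\cdot\mu$. Add two equations requiring each functional to take the same value at $w$ as at $z'-z$. They imply $\ell(z+w)=\ell(z')$, and $z'-z$ satisfies them. The first equation lowers the rank to at most $d-1$.

Since $\ell(z)=0$, Lemma 1(b) gives $e_o\cdot\mu=R_o'(v)$. So $w=0$ violates the first equation by $X'=|e_o\cdot\mu'-R_o'(v)|$, and the second by at most $\ell(z')+X'$. Bound $X'$ by Lemma 1(b), and apply Lemma 2 with $k=d-1$. ∎

#### 3.2.2 The regret of one epoch

Condition on the start of an epoch, with capacity $c$ and $s$ periods left. Write $D=D_s$ and $\ell_j=\ell_{o_j,\hat v_j}$.

We first analyze the *unconstrained epoch*, which plays the chosen actions without checking feasibility. Let $j_t$ be the type and $\xi_t$ the bundle used in period $t$ of this epoch. Let $\Lambda'$ count the requests in the $s-h$ later periods. Put
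$$\theta'=\Big(c-\sum_t\xi_t,\ \Lambda'\Big),\qquad\bar\theta=\mathbb E\theta',\qquad\delta=|\theta'-\bar\theta|/s.$$
The vector $\theta'-\bar\theta$ is a sum of $s$ independent, bounded, centered vectors. Hence $\mathbb E[s\delta^2]\le C$. Let $z'=(\mu',\tau')$ minimize $\theta'\cdot z$ over $\mathcal K$.

**Lemma 4.** *For every type $j$, $\mathbb E\,\ell_j(z')\le CD^2$.*

*Proof.* Let $z^\circ$ minimize $(c,s\lambda)\cdot z$ over $\mathcal K$. The plan has $Y_{o_j}\ge s\lambda_j/J$. By (1), $\ell_{o_j,v_{o_j}}(z^\circ)=0$. By (1) and Lemma 1(a), every $z\in\mathcal K$ satisfies
$$(c,s\lambda)\cdot(z-z^\circ)\ge\frac sJ\sum_j\lambda_j\ell_{o_j,v_{o_j}}(z)\ge\frac s{2J}\sum_j\lambda_j\ell_j(z)-sLD^2.$$
The definition of $\bar\theta$ gives
$$\bar\theta\cdot(z-z^\circ)=(c,s\lambda)\cdot(z-z^\circ)-h\sum_j\lambda_j\big(\ell_j(z)-\ell_j(z^\circ)\big).$$
Since $h\le s/(4J)$ and losses are nonnegative,
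$$\bar\theta\cdot(z-z^\circ)\ge\frac s{4J}\sum_j\lambda_j\ell_j(z)-sLD^2\qquad\text{for all }z\in\mathcal K.\tag{2}$$

Fix $j$ and write $\ell=\ell_j(z')$. Apply Lemma 3 to $z^\circ$, $z'$ and the action $(o_j,\hat v_j)$. If $\hat v_j$ is not an endpoint, it was not rounded. Then $\ell_j(z^\circ)=0$ and $\min\{\hat v_j,1-\hat v_j\}>D$, so case (b) applies.

As $z'-w\in\mathcal K$, the optimality of $z'$ gives $\theta'\cdot w\le0$. Taking $z=z^\circ+w$ in (2), we obtain
$$\frac{s\lambda_j}{4J}\,\ell-sLD^2\le\bar\theta\cdot w\le(\bar\theta-\theta')\cdot w\le s\delta|w|.$$
In both cases of Lemma 3 it follows that
$$\ell\le C_1\big(D^2+\delta\ell^{1/q}+\delta(\ell/D)^{2/q}\big),\tag{3}$$
where $C_1$ does not depend on $C_0$. If $D=1/4$ the lemma is immediate, because $\ell$ is bounded. Assume $D<1/4$.

*Case 1: $d\ge2$.* The threshold satisfies $s^{-1/2}=D^{2-2/q}$. With $y=\ell/D^2$ and $A=\sqrt s\,\delta$, inequality (3) becomes
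$$y\le C_1\big(1+Ay^{1/q}+Ay^{2/q}\big).$$
Since $2/q\le1/2$, this implies $y\le C(1+A^2)$. Take expectations.

*Case 2: $d=1$.* By Hoeffding's inequality, we can choose $C_0$ so that $\delta\le D/(2C_1)$ with probability at least $1-C/s$. On this event, (3) gives $\ell\le2C_1D^2+D\sqrt\ell$, so $\ell\le CD^2$. The complementary event contributes at most $C/s\le CD^2$ to the expectation. ∎

Let $G_s(c)$ be the expected hybrid benchmark with capacity $c$ and $s$ periods.

**Lemma 5.** *Let $W$ be the revenue of NetUp in the epoch, and let $c^+$ be the capacity at its end. Then*
$$G_s(c)-\mathbb E\big[W+G_{s-h}(c^+)\big]\le C(1+sD^2).$$

*Proof.* We begin with the unconstrained epoch. Let $\Lambda$ count all $s$ remaining requests. Proposition 1(a) gives
$$H(c,\Lambda)\le(c,\Lambda)\cdot z'=H(\theta')+\sum_t\big(\tau'_{j_t}+\xi_t\cdot\mu'\big).$$
Let $\chi_t$ indicate an upgrade in period $t$, and set $M_j=\sum_{t:j_t=j}(\chi_t-\hat v_j)$. Take expectations and subtract the mean revenue. For the unconstrained epoch, the left side of the lemma is then at most
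$$h\sum_j\mathbb E\,\ell_j(z')+\sum_j\mathbb E[M_j\,e_{o_j}\cdot\mu'].$$
If $\hat v_j$ is an endpoint, then $M_j=0$. Otherwise $M_j$ has mean zero and variance at most $h\min\{\hat v_j,1-\hat v_j\}$. By Cauchy–Schwarz and Lemma 1(b),
$$\mathbb E[M_j\,e_{o_j}\cdot\mu']=\mathbb E\big[M_j\big(e_{o_j}\cdot\mu'-R'_{o_j}(\hat v_j)\big)\big]\le C\sqrt{h\,\mathbb E\,\ell_j(z')}.$$
Lemma 4 now gives the bound $C(1+sD^2)$.

It remains to account for feasibility. Let $\kappa_i$ be the mean use of resource $i$ per period in the unconstrained epoch. Only resources with $\kappa_i>0$ matter. Bundles are integer vectors, and each bundle that an action can use has probability at least $D$. So such a resource has $\kappa_i\ge D\min_j\lambda_j$.

An unrounded action has at least $3/4$ of the mean consumption of its rounded version. Feasibility of the plan therefore gives $c_i\ge3s\kappa_i/(4J)$. Hence
$$h\kappa_i\le c_i/3\qquad\text{and}\qquad c_i\ge\sqrt s/C.$$
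For $s$ above a constant, every bundle entry is at most $c_i/3$. An action can then be infeasible only after more than $2c_i/3$ units of some such resource have been used. By Chernoff's bound, this has probability at most $me^{-\sqrt s/C}$.

Outside this event, the actual and unconstrained epochs coincide. On it, their revenues and continuation values differ by at most $Cs$. The expected difference is at most $C$. For bounded $s$ the lemma is immediate. ∎

*Proof of Theorem 2.* Sum Lemma 5 over the epochs. The values $G_s$ telescope, and the last one is at most $4J\bar r$. The regret is therefore at most
$$C+C\sum_{\text{epochs}}(1+sD_s^2).$$
The values of $s$ decrease geometrically from $T$. For $d\ge2$ we have $sD_s^2\le s^{\alpha_d}$ with $\alpha_d>0$, so the sum is $O(T^{\alpha_d})$. For $d=1$, each of the $O(\log T)$ terms is $O(\log T)$. ∎

## 4 Lower Bound for Hotel Upgrading

**Theorem 3.** *For every $d\ge2$, there is a hotel instance with two room classes, $d$ nights, stays of at most two nights, linear upgrade demand and upgrade rank $d$, with the following property. For suitable capacities proportional to $T$, and all sufficiently large $T$ divisible by $4d$, every online policy has regret at least $T^{\alpha_d}/C$.*

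### 4.1 The Instance and Its Hindsight Prices

Each night $k\in[d]$ has a standard and a premium resource. Let $I_k$ be the premium resource if $k$ is odd, and the standard resource if $k$ is even. Let $E_k$ be the other resource of night $k$. Then $E_k$ and $I_{k+1}$ are the same room class on consecutive nights.

There are $2d$ request types, each with rate $\lambda=1/(2d)$. Each has one offer besides rejection.

| Type | Request | Fare | Upgrade |
|---|---|---|---|
| $P$ | premium room on night 1, that is, $I_1$ | 2 | none |
| $U_k$, $k\le d$ | standard room on night $k$ | 1 | to premium, with $p(v)=1-v$ |
| $S_k$, $k\le d-2$ | two-night stay in $E_k$ and $I_{k+1}$ | 3 | none |
| $S_{d-1}$ | two-night stay in $E_{d-1}$ and $I_d$ | 2 | none |

Resource $I_1$ has capacity $\lambda T$, and $E_d$ has capacity $T$. All other resources have capacity $\lambda T/2$.

We describe an action that admits $U_k$ by the probability $x$ that the guest ends up in $I_k$. Thus $x=v$ for odd $k$, and $x=1-v$ for even $k$. In both cases the mean revenue is $1+x(1-x)$.

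Let $\zeta=\lambda T-\Lambda_P$ be the surplus of premium rooms on night 1. Put $D=T^{-q/(4(q-1))}$. Let $\mathcal E$ be the event that every type arrives at least $\lambda T/2$ times.

**Lemma 6.** *There is a constant $\gamma>0$ such that the following holds for large $T$. Suppose that $\mathcal E$ occurs, and that either $\zeta\le0$ or $\sqrt T\le\zeta\le2\sqrt T$. Then there is an optimal dual solution at which rejecting $U_d$ has loss at least $1$, and admitting it with probability $x$ of using $I_d$ has loss $(x-x_d)^2$. Here $x_d=0$ in the first case, and $x_d\ge2\gamma D$ in the second.*

*Proof.* We construct a family of dual solutions indexed by $x_d$, and then a plan that certifies optimality.

*Dual solutions.* Given a small $x_d\ge0$, put $\omega_d=2x_d$. For $k=d-1,\dots,1$, define
$$x_k=\sqrt{\omega_{k+1}},\qquad \omega_k=x_k(2-x_k).$$
Restrict $x_d$ to a fixed interval $[0,\bar x]$ on which every $x_k\le1/2$. Since $x_{k+1}\le\omega_{k+1}\le2x_{k+1}$,
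$$x_k=\Theta\big(x_d^{2^{-(d-k)}}\big).\tag{4}$$
Set the resource prices to
$$\mu(I_k)=2-\omega_k,\quad \mu(E_k)=1+\omega_{k+1}\quad(k<d),\qquad \mu(I_d)=1-\omega_d,\quad\mu(E_d)=0.$$

Call the mean revenue of an action minus the price of its mean consumption its *margin*. Admitting $S_k$ has margin $0$, and admitting $P$ has margin $\omega_1$. For $k<d$, we have $\omega_k+\omega_{k+1}=2x_k$, so admitting $U_k$ has margin
$$-x^2+(\omega_k+\omega_{k+1})x-\omega_{k+1}=-(x-x_k)^2.$$
Admitting $U_d$ has margin $1+x_d^2-(x-x_d)^2$.

Let $\tau_j$ be the largest margin of type $j$, including rejection. Then $(\mu,\tau)\in\mathcal K$, and the losses for $U_d$ are as claimed.

*The plan.* Define
$$F_d=\Lambda_{U_d}x_d,\qquad F_k=F_{k+1}\frac{x_k}{1-x_k}\quad(k<d).$$
The quantity $F_1$ is continuous in $x_d$. On $\mathcal E$, (4) gives
$$F_1=\Theta\big(Tx_d^{1+1/2+\dots+2^{1-d}}\big)=\Theta\big(Tx_d^{2-2/q}\big).$$
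If $\zeta\le0$, choose $x_d=0$. Otherwise choose $x_d$ so that $F_1=\zeta$. This is possible for large $T$, and it gives $x_d=\Theta(D)$. In both cases $F_k\le F_d=o(T)$ for all $k$.

Consider the plan that admits the following requests and rejects the rest:

- $\min\{\Lambda_P,\lambda T\}$ requests of type $P$;
- $F_{k+1}/(1-x_k)$ requests of type $U_k$ with $x=x_k$, for each $k<d$;
- $\lambda T/2-F_{k+1}$ requests of type $S_k$, for each $k<d$;
- all requests of type $U_d$, with $x=x_d$.

On $\mathcal E$ and for large $T$, these numbers are nonnegative and do not exceed the arrivals. Type $U_k$ uses $F_k$ units of $I_k$ and, if $k<d$, $F_{k+1}$ units of $E_k$. So every resource other than $E_d$ is exactly filled. Resource $E_d$ is not overfilled and has price zero.

Every action used has zero loss. In particular, type $P$ is rejected only when $\zeta<0$, and then $\omega_1=0$. The right side of (1) therefore vanishes, so the dual solution is optimal. ∎

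### 4.2 Regret Analysis

*Proof of Theorem 3.* In Proposition 1(b), choose the dual solution of Lemma 6 whenever that lemma applies.

For $t\le T/2$, let $\mathcal G_t$ be the event that request $t$ has type $U_d$ and the number of earlier type-$P$ requests is within $\sqrt T$ of $\lambda(t-1)$. Chebyshev's inequality gives $\mathbb P(\mathcal G_t)\ge\lambda/2$.

Condition on any history in $\mathcal G_t$, including the action chosen at time $t$. The number of later type-$P$ requests is $\operatorname{Bin}(T-t,\lambda)$. So $\zeta$ has conditional mean at most $\sqrt T+1$ in absolute value, and conditional variance $\Theta(T)$. By the Berry–Esseen theorem, for large $T$ each of the events
$$\{\zeta\le0\}\qquad\text{and}\qquad\{\sqrt T\le\zeta\le2\sqrt T\}$$
has conditional probability at least some $\gamma_0>0$ that depends only on $d$.

Suppose the policy rejects the request or chooses $x\ge\gamma D$. By Lemma 6, its loss is at least $\gamma^2D^2$ on the intersection of the first event with $\mathcal E$. If it chooses $x<\gamma D$, the same bound holds on the intersection of the second event with $\mathcal E$. Hence
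$$\mathbb E\,\ell_{o_t,v_t}(z(\Lambda))\ge\gamma^2D^2\big(\gamma_0\lambda/2-\mathbb P(\mathcal E^c)\big).$$
Since $\mathbb P(\mathcal E^c)\to0$, summing over $t\le T/2$ gives regret at least $TD^2/C=T^{\alpha_d}/C$. ∎

Theorems 2 and 3, together with Proposition 1, determine the value of demand information in this hotel.

**Corollary 1.** *In the setting of Theorem 3, learning the request counts before the first period increases the optimal expected revenue by $\Theta(T^{\alpha_d})$.*

## 5 Conclusion

For smooth upgrade demand that vanishes at a finite fee, the worst-case regret against the hybrid benchmark at upgrade rank $d\ge2$ is $\Theta(T^{\alpha_d})$. The exponents increase to $1/2$, and all of them occur in two-class hotels with linear demand. A policy that updates its offers $O(\log T)$ times attains them.

Three questions remain. The first is to determine the exponent of a given network and fare vector, in particular for generic fares. The second is how far an efficient policy can improve on Theorem 2 when compared with the optimal online policy, a comparison to which Theorem 3 does not apply. The third is whether the same exponents hold when a requester chooses from a menu of priced upgrades.

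## References

Besbes O, Kanoria Y, Kumar A (2024). Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. *Operations Research*. arXiv:2205.09078.

Bumpensanti P, Wang H (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66(7).

Cook W, Gerards AMH, Schrijver A, Tardos É (1986). Sensitivity theorems in integer linear programming. *Mathematical Programming* 34.

Gallego G, Stefanescu C (2009). Upgrades, upsells and pricing in revenue management. Working paper.

Gallego G, van Ryzin G (1997). A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research* 45(1).

Hoffman AJ (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49.

Jaillet P, Podimata C, Vakhutinsky A, Zhou Z (2024). When should you offer an upgrade: Online upgrading mechanisms for resource allocation. arXiv:2402.08804.

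Jasin S (2014). Reoptimization and self-adjusting price control for network revenue management. *Operations Research* 62(5).

Jiang J, Ma W, Zhang J (2025). Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. *Operations Research*. arXiv:2210.07996.

Li G, Wang Z, Zhang J (2026). Constant regret in network revenue management with multinomial logit choice. arXiv:2612.29836.

Shumsky RA, Zhang F (2009). Dynamic capacity management with substitution. *Operations Research* 57(3).

Sturm JF (2000). Error bounds for linear matrix inequalities. *SIAM Journal on Optimization* 10(4).

Vera A, Banerjee S (2021). The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67(3).

Wang T, Pang JS (1994). Global error bounds for convex quadratic inequality systems. *Optimization* 31.

Wang Y, Wang H (2022). Constant regret resolving heuristics for price-based revenue management. *Operations Research* 70(6).

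Yu Y, Chen X, Zhang F (2015). Dynamic capacity management with general upgrading. *Operations Research* 63(6).

Zhang J (2026a). Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196.

Zhang J (2026b). Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.

## Appendix A: Supplementary Materials for Section 3.1

*Proof of Proposition 1.*

(a) Drop the capacity constraints from (HP). In the variables $(Y_o,Y_ov_o)$, the remaining domain is compact and convex, and the objective is continuous and concave. The minimax theorem gives
$$H(c,\Lambda)=\inf_{\mu\ge0}\Big\{c\cdot\mu+\sum_j\Lambda_j\max_{o\in O_j}\phi_o(\mu)\Big\}.$$
We show that truncating each coordinate of $\mu$ at $B$ does not increase this expression.

After truncation, the price of an integer bundle is either unchanged or at least $B$. Suppose the new value of $\phi_o$ is positive. Then the cheaper bundle of $o$ costs less than $\bar r$, so its price is unchanged. If the other price has changed, it exceeds the cheaper price by more than $\max|R_o'|$. The maximum defining $\phi_o$ is then attained by using the cheaper bundle with probability one, and the value of that action is unchanged.

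So the new $\phi_o$ is at most $\max\{0,\phi_o(\mu)\}$. Rejection is always available, so the maximum over $O_j$ does not increase. This maximum lies in $[0,\bar r]$, which proves (a).

(b) Write $z(\Lambda)=(\mu,\tau)$. Let $j_t$ be the type and $\xi_t$ the bundle used in period $t$. Since $\sum_t\xi_t\le c$,
$$H(c,\Lambda)\ge\sum_t(\tau_{j_t}+\xi_t\cdot\mu).$$
Condition on the whole arrival sequence and on the history up to the choice of $(o_t,v_t)$. This fixes $z(\Lambda)$. The conditional mean of $\xi_t$ is $a_{o_t}+v_te_{o_t}$, and the conditional mean revenue is at most $r_{o_t}+R_{o_t}(v_t)$. Summing over $t$ proves (b).

(c) Take an optimal plan. Give each offer $o$ a quota of $\lfloor Y_ov_o\rfloor$ upgrades and $\lfloor Y_o(1-v_o)\rfloor$ non-upgrades. Assign it that many requests in total, and reject unassigned requests. This rounding costs $O(1)$, because $(Y,Z)\mapsto Y(r_o+R_o(Z/Y))$ is Lipschitz on $0\le Z\le Y$.

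Apply the usual re-solving rule (see Jasin 2014) to each offer separately. When $k$ assigned requests remain and the remaining upgrade quota is $Z_k$, use probability $V_k=Z_k/k$. Both quotas are met exactly, so every action is feasible.

As $k$ decreases, $V_k$ is a martingale, and the step to $V_k$ has variance at most $1/(4k^2)$. Hence $\operatorname{Var}V_k\le1/(2k)$. By Assumption 1,
$$\mathbb E R_o(V_k)\ge R_o(\mathbb EV_k)-\frac L{4k}.$$
Summing over $k\le T$ and over the offers proves (c). ∎

## Appendix B: Supplementary Materials for Section 3.2

*Proof of Lemma 2.* Constants in this proof may depend on $N$ and $k$. Assume $\varepsilon>0$.

We use Hoffman's (1952) theorem: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints, and the constant depends only on their coefficient matrix. Only finitely many matrices occur here, so one constant serves for all of them.

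We also need the shape of $g_o$. It is convex and $1$-Lipschitz. Call $[R_o'(1),R_o'(0)]$ its *active interval*. To the left of this interval $g_o(\Delta)=-\Delta$, and to the right $g_o(\Delta)=0$. Two points of the interval can be written as $\Delta=R_o'(v)$ and $\tilde\Delta=R_o'(\tilde v)$. They have subgradients $-v$ and $-\tilde v$, and
$$(\tilde v-v)(\Delta-\tilde\Delta)\ge(\Delta-\tilde\Delta)^2/L.$$
So $g_o$ is $(1/L)$-strongly convex on its active interval.

**Step 1: Pure systems.** Call a system *pure* if its linear constraints force the argument of every curved constraint into its active interval. We prove the lemma for pure systems by induction on $k$, for all $N$ at once.

Suppose the direction of a curved constraint lies in the span of the coefficient vectors of the equations. The equations then fix the argument of $g_o$, so we may replace that constraint by a linear one. The point $w^0$ violates the replacement by at most $C\varepsilon$. Make all such replacements. If no curved constraint remains, Hoffman's theorem finishes the proof. This covers $k=0$.

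Otherwise, let $\mathcal P$ be the polytope defined by the linear constraints. Write the curved constraints as $f_i(w)\le0$, with directions $e^i$. By Hoffman's theorem, there is $w^1\in\mathcal P$ with
$$|w^1-w^0|\le C\varepsilon,\qquad f_i(w^1)\le\varepsilon_1:=C\varepsilon\quad\text{for all }i.$$
Let
$$\rho=\max_{w\in\mathcal P}\min_i\,(-f_i(w))\ge0,$$
and let $w^2$ attain the maximum. By the minimax theorem, some probability vector $y$ satisfies $\sum_iy_if_i\ge-\rho$ on $\mathcal P$. Choose $i$ with $y_i\ge1/N$. Evaluating this sum at the midpoint of $w^1$ and $w^2$, strong convexity gives
$$-\rho\le\frac{\varepsilon_1-\rho}2-\frac{\big(e^i\cdot(w^2-w^1)\big)^2}{8LN}.$$
Hence $|e^i\cdot(w^2-w^1)|\le C\sqrt{\varepsilon_1+\rho}$.

By convexity, the point
$$w^3=w^1+\frac{\varepsilon_1}{\varepsilon_1+\rho}\,(w^2-w^1)$$
is feasible. It may be far from $w^1$, but it is close in the direction $e^i$:
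$$|e^i\cdot(w^3-w^1)|\le\frac{C\varepsilon_1}{\sqrt{\varepsilon_1+\rho}}\le C\sqrt\varepsilon.$$
Add the equation $e^i\cdot w=e^i\cdot w^3$. The new system is pure and feasible, and has rank at most $k-1$. The point $w^1$ violates it by at most $C\sqrt\varepsilon$. By induction, a feasible point lies within $C(\sqrt\varepsilon)^{2^{-(k-1)}}=C\varepsilon^{2^{-k}}$ of $w^1$, and hence within such a distance of $w^0$.

**Step 2: General systems.** Again let $\mathcal P$ be the polytope of the linear constraints. Use Hoffman's theorem to obtain $w^1\in\mathcal P$ and $\varepsilon_1=C\varepsilon$ as above. For $\eta\ge0$, put
$$\mathcal F_\eta=\{w\in\mathcal P:f_i(w)\le\eta\text{ for all }i\}.$$
We may assume $w^1\notin\mathcal F_0$. Let $u$ be the unit vector from the projection of $w^1$ on $\mathcal F_0$ toward $w^1$. Define $S(\eta)=\max_{w\in\mathcal F_\eta}u\cdot w$. The function $S$ is concave and nondecreasing, and it is continuous at $0$ by compactness. Moreover,
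$$\operatorname{dist}(w^1,\mathcal F_0)\le S(\varepsilon_1)-S(0).$$

Cover $\mathcal P$ by at most $M=3^N$ closed cells, according to whether each curved argument lies to the left of, inside, or to the right of its active interval. Restricted to a cell, the system is pure, has bounded size, and has rank at most $k$.

Fix $0<\eta\le\varepsilon_1$. Take $M+1$ equally spaced levels from $\eta/4$ to $\eta/2$, and choose a maximizer for $S$ at each. Two of these maximizers, at levels $\eta_1<\eta_2$, lie in the same cell. The intersection of that cell with $\mathcal F_{\eta_1}$ is nonempty, and the second maximizer violates its constraints by at most $\eta$. Step 1 gives
$$S(\eta_2)-S(\eta_1)\le C\eta^{2^{-k}}.$$
Since $\eta_2-\eta_1\ge\eta/(4M)$ and $S$ is concave,
$$S(\eta)-S(\eta/2)\le2M\big(S(\eta_2)-S(\eta_1)\big)\le C\eta^{2^{-k}}.$$
Summing over $\eta=\varepsilon_1,\varepsilon_1/2,\varepsilon_1/4,\dots$ gives $S(\varepsilon_1)-S(0)\le C\varepsilon^{2^{-k}}$. Together with $|w^1-w^0|\le C\varepsilon$, this proves the lemma. ∎
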